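\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Minimax Rates for Nonparametric Trace Regression\\ via Tolerant Sign Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of a $d_1\times d_2$ matrix is rank-$r$ sign representable if each of its level sets is cut out by a rank-$r$ trace function. Lee, Li, Zhang and Wang estimated such functions from $n$ noisy observations at the $L_1$ rate $(t\log n)^{\min\{\alpha/(2+\alpha),1/2\}}$, where $t=r\max(d_1,d_2)/n$, under an $\alpha$-smoothness condition on the law of the function values. We remove this condition and determine the minimax rates up to constants. Over arbitrary designs, the $L_p$ rate is $t^{1/3}$ for $1\le p<3$ and $\{t\log(e/t)\}^{1/p}$ for $p\ge3$. We also determine the minimax probability of an error larger than a given threshold. For $p<2$, we find the local minimax risk at every law of the function values, whether continuous, discrete or singular. One estimator, a bisection over classifiers with shrinking tolerance, attains all these bounds from knowledge of $r$ alone, except at $p=3$, where we use a second estimator. We apply the results to two-way sparse matrix regression and to high-rank matrix completion, with matching lower bounds in both cases.
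\end{abstract}

\section{Introduction}

Regression on a matrix predictor $X\in\mathcal X\subset\mathbb R^{d_1\times d_2}$ underlies imaging studies, matrix completion and multi-task learning. The classical model takes the mean response to be $\langle X,B\rangle$ for one low-rank matrix $B$. Lee, Li, Zhang and Wang \cite{LLZW} proposed the much larger model
\begin{equation}\label{eq:model}
Y=f(X)+\eps,\qquad \sgn(f(X)-\pi)=\sgn(\langle X,B_\pi\rangle+b_\pi),\quad \rank(B_\pi)\le r,
\end{equation}
in which the coefficients may change with the level $\pi\in[-1,1]$. It contains generalized trace regression, monotone single index models, and many matrices of full rank.

Their estimator, ASSIST, averages weighted classifiers fitted on a grid of levels. Put $D=r\max(d_1,d_2)$ and $t=D/n$. Their main result \cite[Theorem 3.4]{LLZW} states that, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:old}
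\|\hat f_{\rm ASSIST}-f\|_1\lesssim (t\log n)^{\min\{\alpha/(2+\alpha),\,1/2\}},
\end{equation}
provided that $f$ is \emph{$\alpha$-smooth}. This means that the law $G$ of $f(X)$ has a bounded number of atoms, and that $G((\pi-s,\pi+s])\le Cs^\alpha$ for all but finitely many $\pi$ and all $s$ smaller than the distance from $\pi$ to the atoms.

\subsection{Inadequacy of the smoothness index}

The bound \eqref{eq:old} becomes vacuous as $\alpha\to0$, which suggests that concentration of $G$ makes the regression hard. The opposite is true. If $G$ is the Cantor law, the exponent in \eqref{eq:old} is about $0.24$, whereas Example~\ref{ex:cantor} attains about $0.38$. This is faster than the rate for a uniform $G$.

At the other end, the range $\alpha>1$ contains only step functions. Indeed, the distribution function of $G$ then has derivative zero off a finite set, so $G$ has finite support. Functions with a growing number of steps are not covered by \eqref{eq:old} for any $\alpha$. The bound also leaves open whether the logarithm is needed and how often large errors occur.

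\subsection{Our proposal and contributions}

First, we remove the smoothness condition and find the minimax rates. Each entry in the last column below is both an upper and a lower bound, up to a constant depending only on $p$.
\begin{center}
\begin{tabular}{llll}
\hline
Condition on $G$ & Loss & Bound in \cite{LLZW} & Minimax rate\\
\hline
none & $L_p$, $1\le p<3$ & none & $t^{1/3}$\\
none & $L_p$, $p\ge3$ & none & $\{t\log(e/t)\}^{1/p}$\\
$\alpha$-smooth, $\alpha\le1$ & $L_1$ & $(t\log n)^{\alpha/(2+\alpha)}$ & $t^{1/3}$\\
at most $K$ values & $L_1$ & $(t\log n)^{1/2}$, $K$ fixed & $\min\{\sqrt{Kt},\,t^{1/3}\}$\\
\hline
\end{tabular}
\end{center}
Behind these rates is a sharp description of the distribution of the error. The minimax mass of predictors at which the error exceeds $u\le1/6$ has order $(t/u^3)\log(1+u^3/t)$.

Second, we replace $\alpha$ by a quantity that gives the right answer for every $G$. Bisect $[-1,1]$ until each piece $I$ satisfies $|I|^2G(I)\le t$. The local minimax $L_1$ risk at $G$ has order $\sum_I|I|G(I)$.

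Third, we construct an estimator that adapts to $G$, to $u$, and to every $p\neq3$. Like ASSIST, it is built from separate classification tasks. Each task is given a tolerance around its level, and the answers are combined by bisection. Our analysis also shows that ASSIST itself attains $t^{1/3}$ in $L_2$ without any smoothness.

\subsection{Related work}\label{sec:related}

Three lines of research are closest to ours. The first is the sign series approach of \cite{LLZW} and its tensor version \cite{LW}. Both assume $\alpha$-smoothness and obtain the exponent in \eqref{eq:old}. We know of no earlier matching lower bound for this model. The reduction of probability estimation to weighted classification goes back to \cite{LZ,WSL}.

The second is shape-restricted regression. Model \eqref{eq:model} defines a VC-major class, and entropy and empirical process bounds for such classes, with logarithmic factors, appear in \cite{GK,Baraud}. The strongest earlier result that we know to apply here is that of Baraud and Maillard \cite[Theorem 1]{BM}. Applied to a $K$-level rounding of $f$, it bounds the expected $L_1$ error \emph{at the design points} by a multiple of $1/K+\sqrt{Kt}$. So the in-sample $L_1$ rates $t^{1/3}$ and $\sqrt{Kt}$ follow from their work, which also allows heavy tails and misspecification. Our results go beyond this by covering new predictors, every $L_p$ loss, the error distribution, and lower bounds. Even in $L_1$, our bound can be polynomially smaller than the rounding bound (Example~\ref{ex:relu}). For univariate isotonic regression, the special role of $p=3$ is known from \cite{Zhang}. A balance analogous to $|I|^2G(I)\le t$, but in the domain of the function, governs local rates in Lipschitz regression \cite{SZ}.

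The third is classification with noisy labels. Massart and N\'ed\'elec \cite{MN} identified the logarithmic factor under bounded noise, and our Lemmas~\ref{lem:offset} and~\ref{lem:slots} follow the pattern of their upper and lower bounds. Offset and shifted processes come from \cite{LRS,ZH}. Hanneke, Wang and Xu \cite{HWX} recently removed the logarithm under Tsybakov noise by separating regions of different noise level. Lemma~\ref{lem:shell} uses the same principle in the analysis. Their bound concerns excess risk, whereas we need to control mistakes outside a band with no noise condition. Our minimax criteria belong to the tradition of estimation by tests \cite{Birge,BM}, and bisection over levels is a standard algorithmic device in isotonic regression \cite{Stout}.

\subsection{Notation and organization}

Let $P$ be the law of $X$, let $\|\cdot\|_p$ be the $L_p(P)$ norm, and let $P_n$ denote the sample average. We set $\sgn(x)=1$ for $x>0$ and $\sgn(x)=-1$ otherwise. Throughout, $1\le r\le\min(d_1,d_2)$ and $t\le1$. Define
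\[
L(x)=\log(e+x),\qquad \lambda(x)=\frac{\log(1+x)}{x},\qquad \lambda(0)=1.
\]
The function $L$ is concave, $L(ax)\le L(x)+\log a$ for $a\ge1$, and $x\mapsto xL(y/x)$ is increasing. The function $\lambda$ is decreasing, and $\lambda(x)\asymp\min\{1,L(x)/x\}$.

Implicit constants depend only on $p$. For a random variable $Z$ and a number $b$, we write
\[
Z\preceq b\quad\text{if}\quad(\E Z_+^D)^{1/D}\lesssim b.
\]
This implies that $Z\lesssim b$ both in expectation and with probability at least $1-e^{-D}$, the confidence level of \eqref{eq:old}. By Minkowski's inequality, such bounds can be summed and integrated. All minimizers are chosen measurably.

Section~\ref{sec:model} specifies the model. Section~\ref{sec:main} gives the estimators and the main theorems, Section~\ref{sec:apps} treats two applications, and Section~\ref{sec:disc} lists open questions. The proofs are in the Appendix.

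\section{Nonparametric trace regression without smoothness}\label{sec:model}

Let $\Phi(r)$ be the family of functions $X\mapsto\langle X,B\rangle+b$ with $\rank(B)\le r$. Let $\cS$ be the class of sets $\{X\in\mathcal X:\phi(X)>0\}$ with $\phi\in\Phi(r)$. It contains $\emptyset$ and $\mathcal X$.

\begin{defn}[Sign representable model, after \cite{LLZW}]
The model $\cP$ consists of all laws of $(X,Y)$, on any predictor space $\mathcal X\subset\mathbb R^{d_1\times d_2}$, such that $Y=f(X)+\eps$, where $f:\mathcal X\to[-1,1]$ and
\[
S_\pi:=\{f>\pi\}\in\cS\ \text{ for all }\pi,\qquad \E(e^{s\eps}\mid X)\le e^{s^2/2}\ \text{ for all }s\in\mathbb R.
\]
The submodel $\cP_K$ requires that $f$ take at most $K$ values, and $\cP_\infty=\cP$.
\end{defn}

We observe $n$ independent copies of $(X,Y)$. By Hoeffding's lemma, the noise condition covers every response in $[-1,1]$, which is the setting of \eqref{eq:old}.

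We describe $G$ in two ways. The first is the covering number $N_G(u)$, the least number of intervals of length $u$ that carry all the mass of $G$. The second is finer. For $j\ge0$, let $\cD_j$ be the partition of $[-1,1]$ into intervals $(k2^{-j},(k+1)2^{-j}]$, with the point $-1$ added to the first one.

\begin{defn}[Resolution partition]
A dyadic interval $I$ is \emph{light} if $a_I:=|I|^2G(I)/t\le1$, and \emph{heavy} otherwise. Let $\cT(G)$ be the set of maximal light intervals, and put
\[
R_p(G)=\sum_{I\in\cT(G)}|I|^pG(I).
\]
The local model $\cP[G]$ consists of the laws in $\cP$ with $P(f\in I)=G(I)$ for all $I\in\cT(G)$.
\end{defn}

Dyadic subintervals of light intervals are light, and so is every dyadic interval of length at most $\sqrt t$. Thus $\cT(G)$ is a finite partition of $[-1,1]$ into intervals of length at least $\sqrt t/2$. Every heavy interval is a union of its members. Consequently all laws in $\cP[G]$ share the same partition and the same $R_p$, and the local models form a partition of $\cP$.

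\section{From tolerant classification to regression}\label{sec:main}

\subsection{Sign functions with a tolerance}

Fix a level $\pi\in[-1,1]$ and a tolerance $v\in(0,1]$. For $S\in\cS$, define
\begin{equation}\label{eq:crit}
\Gamma_{\pi,v}(S)=\max_{A,A'\in\cS}P_n\big[(Y-\pi-v)\one_{A\setminus S}+(\pi-v-Y)\one_{S\setminus A'}\big].
\end{equation}
The criterion looks for responses above $\pi+v$ that $S$ has omitted, and for responses below $\pi-v$ that $S$ has included. Let $\hat S_{\pi,v}=\{\hat\phi_{\pi,v}>0\}$ minimize it. Only sign patterns on the sample enter \eqref{eq:crit}, so $\mathcal X$ need not be known. Imposing $v=0$ and $A=A'$ would give back the weighted classifier of \cite{LLZW}.

The mistakes outside the tolerance band form the set
\[
E_{\pi,v}=(S_{\pi+2v}\setminus\hat S_{\pi,v})\cup(\hat S_{\pi,v}\setminus S_{\pi-2v}).
\]
We measure the mass of $G$ near $\pi$ by $G_v(\pi)=\int\exp(-\sqrt{|y-\pi|/v})\,dG(y)$.

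\begin{thm}[Sign function estimation]\label{thm:sign}
For every law in $\cP$, every $\pi\in[-1,1]$ and every $v\in(0,1]$,
\[
P(E_{\pi,v})\preceq\frac t{v^2}\,L\!\left(\frac{v^2G_v(\pi)}t\right).
\]
\end{thm}

No level is excluded. A large mass near $\pi$, even an atom at $\pi$, enters only through the logarithm.

\subsection{Aggregation by bisection}

Let $J$ be the least positive integer with $4^J\ge n$, and let $v_j=2^{-j-3}$. Starting from $\hat f_0=0$, define
\begin{equation}\label{eq:bisect}
\hat f_{j+1}(X)=\hat f_j(X)+2v_j\sum_{\pi=\hat f_j(X)\pm2v_j}\sgn\hat\phi_{\pi,v_j}(X),\qquad \hat f=\hat f_J.
\end{equation}
By induction, $\hat f_j$ takes values in $2^{-j}\mathbb Z$ and $|\hat f_j|\le1-2^{-j}$. The estimator therefore uses $O(\sqrt n)$ classifiers on fixed grids, and these can be fitted in parallel.

For the critical loss $L_3$ we fit all levels jointly. Let $\mathcal G$ be the compact set of vectors $g\in[-1,1]^n$ such that each $\{i:g_i>\pi\}$ equals $\{i:X_i\in S\}$ for some $S\in\cS$. Let $\tilde g$ minimize $\max_{g'\in\mathcal G}T(g,g')$ over $\mathcal G$, where
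\[
T(g,g')=\frac1n\sum_{i=1}^n\Big(Y_i-\frac{g_i+g_i'}2\Big)(g_i'-g_i)|g_i'-g_i|.
\]
Represent each of the finitely many sets $\{i:\tilde g_i>\pi\}$ by one $\tilde\phi_\pi\in\Phi(r)$, and put $\tilde f=\frac12\int_{-1}^1\sgn\tilde\phi_\pi\,d\pi$.

\subsection{Regression risk bounds}

The next two theorems are our main results.

\begin{thm}[Regression function estimation]\label{thm:main}
For every law in $\cP$, the following hold.
\begin{enumerate}
\item[(a)] For every $u\in(0,2]$,
\[
P(|\hat f-f|>u)\preceq\lambda\!\left(\frac{u^2}{t\,N_G(u)}\right).
\]
\item[(b)] We have $\|\hat f-f\|_p^p\preceq t^{p/3}$ for $1\le p<3$, and $\|\hat f-f\|_p^p\preceq t\log(e/t)$ for $p>3$. At the critical exponent, $\|\tilde f-f\|_3^3\preceq t\log(e/t)$.
\item[(c)] For $1\le p<2$, we have $\|\hat f-f\|_p^p\preceq R_p(G)$.
\end{enumerate}
\end{thm}

\begin{thm}[Minimax optimality]\label{thm:lower}
Let $3\le D\le n$ and $K\in\{2,3,\dots,\infty\}$. The infima below run over all estimators.
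\begin{enumerate}
\item[(a)] For $0<u\le1/6$,
\[
\inf_{\hat g}\sup_{\cP_K}\E\,P(|\hat g-f|>u)\asymp\lambda\!\left(\frac{u^2}{t\min(K,1/u)}\right).
\]
\item[(b)] For $1\le p<\infty$,
\[
\inf_{\hat g}\sup_{\cP}\E\|\hat g-f\|_p^p\asymp
\begin{cases}t^{p/3},&p<3,\\ t\log(e/t),&p\ge3.\end{cases}
\]
For $1\le p<2$, the same risk over $\cP_K$ has order $\min\{\sqrt{Kt},t^{1/3}\}^p$.
\item[(c)] For $1\le p<2$ and every probability measure $G$ on $[-1,1]$,
\[
\inf_{\hat g}\sup_{\cP[G]}\E\|\hat g-f\|_p^p\asymp R_p(G).
\]
\end{enumerate}
The lower bounds hold for a known nonatomic design and standard Gaussian noise. Those in (a) and (b) also hold for binary responses. For $K=\infty$, they hold even if $G$ must have a density bounded by $4$.
\end{thm}

A density bounded by $4$ gives $\alpha$-smoothness, with constant $8$, for every $\alpha\le1$. So this range of smoothness does not change the minimax rate at all. The two examples below show what does change it.

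\begin{example}[Singular laws]\label{ex:cantor}
Suppose $N_G(u)\lesssim u^{-\beta}$ with $0\le\beta\le1$. Integrating Theorem~\ref{thm:main}(a) gives $\|\hat f-f\|_1\preceq t^{1/(2+\beta)}$. For the Cantor law, $\alpha=\beta=\log2/\log3$, so the exponent improves from $\beta/(2+\beta)$ to $1/(2+\beta)$.
\end{example}

\begin{example}[A rarely active ReLU link]\label{ex:relu}
Let $G=(1-\tau)\delta_0+\tau\,{\rm Unif}(0,1)$ with $t\le\tau\le1/2$. The member of $\cT(G)$ that contains $0$ has length of order $\sqrt t$, and those in $(0,1]$ have length of order $(t/\tau)^{1/3}$. The local minimax $L_1$ risk is therefore of order $\sqrt t+\tau^{2/3}t^{1/3}$. At $\tau=t^{1/4}$ this is $t^{1/2}$. The rounding argument of Section~\ref{sec:related} gives only $\inf_K(\tau/K+\sqrt{Kt})\asymp t^{5/12}$, and \eqref{eq:old} gives $(t\log n)^{1/3}$.
\end{example}

We can also improve \eqref{eq:old} without changing its estimator. For $\pi$ in the grid $\mathcal H=\{k/H:|k|\le H\}$, let $\hat\phi_\pi$ minimize $P_n[|Y-\pi|\,|\sgn(Y-\pi)-\sgn\phi|]$ over $\Phi(r)$. The ASSIST estimator is $\hat f^{(H)}=(2H+1)^{-1}\sum_{\pi\in\mathcal H}\sgn\hat\phi_\pi$.

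\begin{thm}[ASSIST without smoothness]\label{thm:assist}
For every integer $H\ge1$,
\[
\|\hat f^{(H)}-f\|_2\preceq t^{1/3}+\frac1H\ \text{ on }\cP,\qquad
\|\hat f^{(H)}-f\|_1\preceq K\Big(\sqrt t+\frac1H\Big)\ \text{ on }\cP_K.
\]
\end{thm}

The variance term $tH\log H$ of \cite[Theorem 3.4]{LLZW} is absent. Any $H\ge t^{-1/2}$ thus makes ASSIST minimax optimal in $L_1$ in every smoothness regime of \eqref{eq:old}.

\section{Two applications}\label{sec:apps}

\subsection{Two-way sparse matrix regression}

Require in addition that each coefficient matrix have at most $s_1\le d_1$ nonzero rows and $s_2\le d_2$ nonzero columns, where $r\le\min(s_1,s_2)$. Impose the same restriction on $\Phi(r)$ in the estimators.

\begin{thm}[Sparse regression]\label{thm:sparse}
Redefine
\[
D=r(s_1+s_2)+s_1\log(ed_1/s_1)+s_2\log(ed_2/s_2),
\]
and suppose $t=D/n\le1$. Then Theorems~\ref{thm:sign}, \ref{thm:main} and~\ref{thm:assist} hold in the sparse model. For $1\le p<3$, its minimax $L_p$ rate is $t^{1/3}$.
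\end{thm}

Theorem 4.1 of \cite{LLZW} assumes smoothness and has $r(s_1+s_2)\log\max(d_1,d_2)\log n$ in place of $D$. In the sharp rate, the rank does not multiply the cost of locating the support.

\subsection{Completion of matrices with low sign rank}

Let $\mathcal M(r)$ be the set of $\Theta\in[-1,1]^{d\times d}$ such that each $\sgn(\Theta-\pi)$ is the sign pattern of a matrix of rank at most $r$. We observe $n$ entries drawn independently from a distribution $\Pi$, each with independent noise. This is the model $\cP$ on the basis matrices, with $D=rd$.

\begin{thm}[Matrix completion]\label{thm:completion}
Theorems~\ref{thm:main} and~\ref{thm:assist} hold for every $\Theta\in\mathcal M(r)$ and every $\Pi$. If $\Pi$ is uniform, $2\le r\le d$ and $rd\le n\le d^4/r^2$, then the minimax $L_p$ rate over $\mathcal M(r)$ is $(rd/n)^{1/3}$ for $1\le p<3$.
\end{thm}

The stated range includes all sample sizes $rd\le n\le d^2$. No condition on the histogram of the entries is needed, in contrast to \cite[Theorem 4.2]{LLZW}.

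\section{Discussion}\label{sec:disc}

Sign representability alone determines the worst-case rate of nonparametric trace regression, and the resolution partition determines the local rate. Several questions remain open. Like \eqref{eq:old}, our guarantees concern global optimizers, and we make no claim of polynomial running time. The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:sparse} use least favorable designs, so particular designs may allow faster rates. At $p=3$, our bound for the bisection estimator is $\|\hat f-f\|_3^3\preceq t\log^2(e/t)$, which is why $\tilde f$ is needed. Finally, we have not determined the local minimax risk for $p\ge2$.

\appendix
\section{Proofs}

\subsection{Main notation}

Let $\cA$ be the class of all Boolean combinations of three members of $\cS$. For a level $\pi\in[-1,1]$ and a tolerance $v\in(0,1]$, write $\sigma=\sgn(f-\pi)$, $w=v+|f-\pi|$, and
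\[
W=\sup_{A\in\cA}\Big\{\big|P_n[\sigma\eps\one_A]\big|-\tfrac16P_n[w\one_A]\Big\},\qquad
\omega_v(\pi)=\frac tv\,L\!\left(\frac{v^2G_v(\pi)}t\right).
\]
The proofs use the four lemmas of Appendix~\ref{sec:aux}. In particular, Lemma~\ref{lem:shell} gives $W\preceq\omega_v(\pi)$ and $tL(1/t)\lesssim\omega_v(\pi)$.

\subsection{Proof of Theorem~\ref{thm:sign}}

At $S=S_\pi$, the integrand in \eqref{eq:crit} equals $-\sigma\eps-w$ on the set $(A\setminus S_\pi)\cup(S_\pi\setminus A')\in\cA$, and it vanishes elsewhere. Hence $\Gamma_{\pi,v}(S_\pi)\le W$.

At $S=\hat S_{\pi,v}$, choose $A=S_{\pi+2v}$ and $A'=S_{\pi-2v}$. The integrand vanishes outside $E=E_{\pi,v}\in\cA$. On $E$ we have $|f-\pi|\ge2v$, so the integrand there is
\[
\sigma\eps+|f-\pi|-v\ge\sigma\eps+w/3.
\]
Therefore
\[
\tfrac16P_n[w\one_E]-W\le\Gamma_{\pi,v}(\hat S_{\pi,v})\le\Gamma_{\pi,v}(S_\pi)\le W.
\]
Since $w\ge v$, we get $P_n(E)\le12W/v$. Lemmas~\ref{lem:offset}(b) and~\ref{lem:shell} now give
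\[
P(E)\preceq\omega_v(\pi)/v+tL(1/t)\lesssim\omega_v(\pi)/v,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: one round of bisection.}
Fix $X$, and write $c=\hat f_j(X)$ and $v=v_j$. Suppose that $|f(X)-c|\le8v=2^{-j}$, and that $X\notin E_{\pi,v}$ for both levels $\pi=c\pm2v$. A positive answer at $\pi$ then implies $f(X)>\pi-2v$, and a negative answer implies $f(X)\le\pi+2v$.
\begin{itemize}
\item Two positive answers give $c<f(X)\le c+8v$, and the update is $c+4v$.
\item Two negative answers give $c-8v\le f(X)\le c$, and the update is $c-4v$.
\item Mixed answers give $c-4v<f(X)\le c+4v$, and the update is $c$.
\end{itemize}
In each case, $|\hat f_{j+1}(X)-f(X)|\le2^{-j-1}$.

Let $\Omega_j$ be the set of $X$ for which $j\in\{0,\dots,J-1\}$ is the first index with $|\hat f_{j+1}-f|>2^{-j-1}$. On $\Omega_j$ we have $|\hat f_j-f|\le2^{-j}$. Also, $|\hat f-\hat f_j|\le2^{-j}$ everywhere. Thus
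\begin{equation}\label{eq:pointwise}
|\hat f-f|\le2^{1-j}\ \text{ on }\Omega_j,\qquad |\hat f-f|\le2^{-J}\le\sqrt t\ \text{ outside }\textstyle\bigcup_j\Omega_j.
\end{equation}

\emph{Step 2: local failure probabilities.}
For $I\in\cD_j$, let $e_I=P(\Omega_j\cap\{f\in I\})$, with $e_I=0$ if $j\ge J$. For $I,I'\in\cD_j$, let $d(I,I')$ be the absolute difference of their positions in $\cD_j$, and put
\[
\bar a_I=\sum_{I'\in\cD_j}e^{-\sqrt{d(I,I')}}a_{I'}.
\]
On $\Omega_j\cap\{f\in I\}$, the value of $\hat f_j$ is one of at most four fixed grid points. By Step 1, this set is covered by at most eight sets $E_{\pi,v_j}$, whose levels are nonrandom and lie within $2|I|$ of $I$. For such $\pi$ and for $y\in I'$, we have $|y-\pi|\ge(d(I,I')-3)|I|$. Since $v_j=|I|/8$, it follows that $v_j^2G_{v_j}(\pi)/t\lesssim\bar a_I$. Together with Theorem~\ref{thm:sign}, this gives
\begin{equation}\label{eq:local}
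e_I\le G(I),\qquad e_I\preceq\frac t{|I|^2}L(\bar a_I).
\end{equation}

\emph{Step 3: part (a).}
Write $N=N_G(u)$. If $u^2\le Nt$, the claim is trivial because $\lambda(1)=\log2$. Otherwise $u>\sqrt t$, and \eqref{eq:pointwise} shows that $\{|\hat f-f|>u\}$ is covered by the sets $\Omega_j$ with $2^{1-j}>u$.

For each such $j$, at most $3N$ intervals of $\cD_j$ have positive mass. Moreover, $\sum_{I\in\cD_j}\bar a_I\lesssim4^{-j}/t$. By \eqref{eq:local}, the concavity of $L$, and the monotonicity of $x\mapsto xL(y/x)$,
\[
P(\Omega_j)\preceq4^jNt\,L\!\left(\frac{4^{-j}}{Nt}\right).
\]
Summing downward from the largest $j$ with $2^{1-j}>u$ yields
\[
P(|\hat f-f|>u)\preceq\frac{Nt}{u^2}\sum_{k\ge0}4^{-k}\Big\{L\Big(\frac{u^2}{Nt}\Big)+k\log4\Big\}\lesssim\lambda\Big(\frac{u^2}{Nt}\Big).
\]

\emph{Step 4: part (b) for $p\ne3$.}
Since $N_G(u)\le4/u$ for $u\le2$, part (a) gives
\[
\|\hat f-f\|_p^p\preceq\int_0^2u^{p-1}\lambda(u^3/t)\,du.
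\]
For $p<3$, this is at most $t^{p/3}\int_0^\infty y^{p-1}\lambda(y^3)\,dy\lesssim t^{p/3}$. For $p>3$, it is at most $t\log(1+8/t)\int_0^2u^{p-4}\,du\lesssim t\log(e/t)$.

\emph{Step 5: part (c).}
By \eqref{eq:pointwise},
\[
\|\hat f-f\|_p^p\le t^{p/2}+2^p\sum_I|I|^pe_I,
\]
where the sum runs over all dyadic intervals. Let $h(y)$ be the length of the member of $\cT(G)$ that contains $y$, so that $R_p(G)=\int h^p\,dG$. Since $h\ge\sqrt t/2$, the first term is at most $2^pR_p(G)$. The light intervals containing $y$ have lengths $2^{-k}h(y)$ with $k\ge0$. Hence the first bound in \eqref{eq:local} gives $\sum_{I\text{ light}}|I|^pe_I\le2R_p(G)$.

For the heavy intervals, put $\gamma=(2-p)/4$. Use $L(x)\lesssim1+x^\gamma$, the subadditivity of $x^\gamma$, and $a_{I'}\le1$ for light $I'$. For $I\in\cD_j$ these give
\[
L(\bar a_I)\lesssim1+\sum_{I'\in\cD_j\text{ heavy}}e^{-\gamma\sqrt{d(I,I')}}a_{I'}^\gamma.
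\]
Summing over the heavy members of $\cD_j$, for which $a_I>1$, we get $\sum L(\bar a_I)\lesssim\sum a_I^\gamma$. Now $t/|I|^2=G(I)/a_I$, so the second bound in \eqref{eq:local} yields
\[
\sum_{I\text{ heavy}}|I|^pe_I\preceq\sum_{I\text{ heavy}}|I|^pG(I)a_I^{\gamma-1}
=\int\sum_{I\ni y,\ I\text{ heavy}}|I|^pa_I^{\gamma-1}\,dG(y).
\]
The heavy intervals containing $y$ have lengths $2^kh(y)$ with $k\ge1$. Passing to a parent multiplies $a_I$ by at least $4$, so the $k$th of them has $a_I\ge4^{k-1}$. The integrand is therefore at most
\[
h(y)^p\sum_{k\ge1}2^{kp}4^{-(k-1)(1-\gamma)}\lesssim h(y)^p,
\]
because $p<2(1-\gamma)$. This proves (c).

\emph{Step 6: part (b) for $p=3$.}
Identify $f$ with its vector of sample values, which lies in $\mathcal G$. For $g\in\mathcal G$, let $A_\pi(g)\in\cA$ be the symmetric difference of $S_\pi$ and a member of $\cS$ that represents $\{i:g_i>\pi\}$. For $\tilde g$, use the representative $\{\tilde\phi_\pi>0\}$. At each sample point,
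\[
(g-f)|g-f|=2\int_{-1}^1(\pi-f)\one_{A_\pi(g)}\,d\pi,\qquad
|g-f|^3=3\int_{-1}^1(\pi-f)^2\one_{A_\pi(g)}\,d\pi.
\]
Define
\[
V_\pi=\sup_{A\in\cA}P_n\big[\{2\eps(\pi-f)-(\pi-f)^2\}\one_A\big],\qquad
Q(g)=\int_{-1}^1P_n\big[(\pi-f)^2\one_{A_\pi(g)}\big]d\pi,
\]
and let $V=\int_{-1}^1V_\pi\,d\pi$. Then
\[
T(f,g)=P_n\big[\eps(g-f)|g-f|-\tfrac12|g-f|^3\big]\le V-\tfrac12Q(g).
\]
By the antisymmetry of $T$ and the definition of $\tilde g$,
\[
\tfrac12Q(\tilde g)-V\le T(\tilde g,f)\le\max_gT(f,g)\le V.
\]
So $Q(\tilde g)\le4V$.

By the noise condition, $\E(e^{nV_\pi/2}\mid X_1,\dots,X_n)$ is at most the number of traces of $\cA$ on the sample. By Lemma~\ref{lem:vc} and Sauer's lemma, the logarithm of this number is $O(DL(1/t))$. Hence $V\preceq tL(1/t)$.

Finally, fix $X$. Let $b_+$ and $b_-$ be the Lebesgue measures of the levels $\pi\ge f(X)$ and $\pi<f(X)$, respectively, at which $X\in A_\pi(\tilde g)$. Then $\tilde f(X)-f(X)=b_+-b_-$. The integral of $(\pi-f(X))^2$ over a set of measure $b$ on one side of $f(X)$ is at least $b^3/3$. Therefore
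\[
\|\tilde f-f\|_3^3\le3\int_{-1}^1P\big[(\pi-f)^2\one_{A_\pi(\tilde g)}\big]d\pi\preceq tL(1/t).
\]
The last bound follows from $Q(\tilde g)\le4V$ and Lemma~\ref{lem:offset}(b) with weight $(\pi-f)^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bounds follow from Theorem~\ref{thm:main}. On $\cP_K$, use $N_G(u)\le\min(K,4/u)$, and note that $\int_0^\infty u^{p-1}\lambda(u^2/(Kt))\,du\lesssim(Kt)^{p/2}$ for $p<2$. We prove the lower bounds with Lemma~\ref{lem:slots}.

\emph{The design.}
Let $Z$ be uniform on $(0,1)$. Fill a submatrix with side lengths $r$ and $\max(d_1,d_2)$ with the entries $Z,Z^2,\dots,Z^D$, and set the other entries of $X$ to zero. Every coefficient matrix supported on this submatrix has rank at most $r$. So $\Phi(r)$ contains every polynomial in $Z$ of degree at most $D$.

Let $m=\lfloor(D-1)/2\rfloor\ge D/4$. The union of a ray $(z_0,\infty)$ and at most $m$ bounded open intervals is the positivity set of a polynomial of degree at most $2m+1\le D$. To see this, merge overlapping pieces and take the monic polynomial whose roots are the finite endpoints of the pieces, counted with multiplicity.

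\emph{The functions.}
Cut $(0,1)$ into consecutive segments of lengths $q_1,\dots,q_N$. Cut each segment into $m$ equal blocks, and each block into $M$ equal slots. Delete the finitely many endpoints from the predictor space.

Choose numbers $y_l$ and $\Delta_l>0$ with $y_l+2\Delta_l\le y_{l+1}$. On segment $l$, let $f_0$ either equal $y_l$ (the flat version) or rise linearly from $y_l$ to $y_l+\Delta_l$ (the ramp version). Form $f_\theta$ as in Lemma~\ref{lem:slots}, by raising at most one slot of each block of segment $l$ by $\Delta_l$.

The set $\{f_0>\pi\}$ is an open ray. The set $\{f_\theta>\pi\}$ can differ from it only in the one segment with $y_l\le\pi<y_l+2\Delta_l$. There, it is obtained by taking the union with at most one open interval per block. Hence every $f_\theta$ is sign representable.

\emph{Part (a).}
Take
\[
\Delta_l=\Delta=3u,\quad N=\min\{\lfloor K/2\rfloor,\lfloor1/(6u)\rfloor\},\quad q_l=1/N,\quad y_l=-\tfrac12+2(l-1)\Delta.
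\]
Then $|f_\theta|\le1/2$, and the flat version takes at most $K$ values. If $K=\infty$, the ramp version is injective with slope $N\Delta\ge1/4$, so its law has a density bounded by $4$.

Put
\[
x=\frac{16n\Delta^2}{Nm}\asymp\frac{u^2}{t\min(K,1/u)},\qquad M=\lceil2/\lambda(x)\rceil.
\]
Each slot has mass $\mu=1/(NmM)$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $M\ge\sqrt{1+x}$, and so
\[
16n\mu\Delta^2=x/M\le\tfrac12\log(1+x)\le\log(M+1).
\]
Lemma~\ref{lem:slots} applies. Since $\Delta/2>u$, summing over the $Nm$ blocks gives the lower bound $1/(20M)\ge\lambda(x)/60$.

\emph{Part (b).}
Combine (a) with $\|\hat g-f\|_p^p\ge u^pP(|\hat g-f|>u)$. The choice $u=\frac16\min\{\sqrt{Kt},t^{1/3}\}$ makes the argument of $\lambda$ at most $1$, and it gives both claims for $p<3$. The choice $K=\infty$ and $u=1/6$ gives $t\log(e/t)$ for $p\ge3$.

\emph{Part (c).}
List the members of $\cT(G)$ with positive mass in increasing order as $I_1,\dots,I_N$. Use the flat version with $M=1$, $q_l=G(I_l)$, $\Delta_l=|I_l|/10$, and $y_l$ equal to the midpoint of $I_l$. With Gaussian noise, all the resulting laws lie in $\cP[G]$. Because $I_l$ is light,
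\[
16n\frac{q_l}m\Delta_l^2\le\frac{16D}{100m}\le0.64<\log2.
\]
Lemma~\ref{lem:slots} gives the lower bound $20^{-p-1}R_p(G)$.\qed

\subsection{Proof of Theorem~\ref{thm:assist}}

Minimizing the weighted loss is the same as maximizing $P_n[(Y-\pi)\one_S]$ over $\cS$. Let $F_\pi$ be the symmetric difference of $\{\hat\phi_\pi>0\}$ and $S_\pi$. For any $v\in(0,1]$, comparison with $S_\pi$ gives
\[
P_n[|f-\pi|\one_{F_\pi}]\le-P_n[\sigma\eps\one_{F_\pi}]\le W+\tfrac16P_n[w\one_{F_\pi}].
\]
Since $w\le2|f-\pi|+2v\one\{|f-\pi|<v\}$, the left side is at most $\frac32W+\frac v2P_n(|f-\pi|<v)$. Lemmas~\ref{lem:offset}(b), \ref{lem:offset}(c) and~\ref{lem:shell} yield
\begin{equation}\label{eq:excess}
P[|f-\pi|\one_{F_\pi}]\preceq\omega_v(\pi)+vP(|f-\pi|<v).
\end{equation}

The average of $\sgn(f-\pi)$ over $\mathcal H$ lies within $1/H$ of $f$. So if $X$ belongs to exactly $k$ of the sets $F_\pi$, then $|\hat f^{(H)}-f|\le(k+1)/H$ at $X$. The $i$th closest grid point is at distance at least $(i-1)/(2H)$ from $f(X)$, and hence $\sum_\pi|f-\pi|\one_{F_\pi}\ge k(k-1)/(4H)$. It follows that
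\[
\|\hat f^{(H)}-f\|_2^2\lesssim\frac1{H^2}+\frac1H\sum_{\pi\in\mathcal H}P[|f-\pi|\one_{F_\pi}].
\]
Take $v=\max(t^{1/3},1/H)$ in \eqref{eq:excess}. We have $P(|f-\pi|<v)\le eG_v(\pi)$ and $H^{-1}\sum_\pi G_v(\pi)\lesssim v$. By the concavity of $L$,
\[
\|\hat f^{(H)}-f\|_2^2\preceq(t/v)L(v^3/t)+v^2\lesssim v^2.
\]
Jensen's inequality gives the first claim.

On $\cP_K$, let $\rho_\pi$ be half the distance from $\pi$ to the range of $f$. If $\rho_\pi>0$, take $v=\rho_\pi$ in \eqref{eq:excess}, so that the last term vanishes. Together with $P(F_\pi)\le1$, this gives $P(F_\pi)\preceq\lambda(\rho_\pi^2/t)$ for every $\pi$. Since $\lambda$ is decreasing,
\[
\|\hat f^{(H)}-f\|_1\le\frac1H\Big\{1+\sum_\pi P(F_\pi)\Big\}
\preceq K\Big\{\frac1H+\int_0^\infty\lambda\Big(\frac{s^2}{4t}\Big)ds\Big\}\lesssim K\Big(\frac1H+\sqrt t\Big),
\]
which is the second claim.\qed

\subsection{Proofs of Theorems~\ref{thm:sparse} and~\ref{thm:completion}}

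The proofs of the upper bounds use the structure of $\cS$ only through Lemma~\ref{lem:vc}, so they cover both applications. For the lower bounds, we apply Lemma~\ref{lem:slots} with $M=1$. The blocks are arranged in layers $l=1,\dots,N$, with $\Delta=1/(20N)$ and $f_0=2l\Delta$ on layer $l$. Each level set of $f_\theta$ then consists of all layers above some $l_0$ and some blocks of layer $l_0$.

\emph{Sparse regression.}
We first find binary matrices $z_1,\dots,z_m$ with $m\asymp D$ and the following property. For each nonempty $U\subset\{1,\dots,m\}$, some nonzero, entrywise nonnegative matrix $B_U$ meets the rank and support constraints and has $\langle z_b,B_U\rangle>0$ exactly when $b\in U$.

The basis matrices of an $s_1\times r$ submatrix have this property, with $m=rs_1$ and $B_U=\sum_{b\in U}z_b$. For a second construction, let $k=\lfloor\log_2(d_1/s_1)\rfloor$. Select $s_1$ disjoint groups of $2^k$ positions in the first column, and label the positions in each group by the subsets of $\{1,\dots,k\}$. Let $z_{(i,j)}$ indicate the positions in group $i$ whose label contains $j$. Let $B_U$ indicate, in each group $i$, the single position labeled $\{j:(i,j)\in U\}$. This gives $m=s_1k$. The largest of these two constructions and their transposed versions has $m\asymp D$.

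Normalize each $B_U$ so that its entries sum to one, and let $\mathbf J$ be the all-ones matrix. Take $N=\lceil(n/m)^{1/3}\rceil$, and let $P$ be uniform on the points $x_{l,b}=2l\mathbf J+z_b$. Each point is one block. Since
\[
\langle x_{l,b},B_U\rangle-2l_0=2(l-l_0)+\langle z_b,B_U\rangle,\qquad 0\le\langle z_b,B_U\rangle\le1,
\]
every level set is representable. Also $16n\Delta^2/(Nm)\le0.04<\log2$. Lemma~\ref{lem:slots} gives a lower bound of order $\Delta^p\asymp t^{p/3}$.

\emph{Matrix completion.}
We use many independent monotone sequences, as in the lower bound for seriation \cite{FMR}. Let
\[
N=\lfloor(n/(rd))^{1/3}\rfloor\in[1,d/r],\qquad q=\Big\lfloor\frac d{(r-1)N}\Big\rfloor\ge1.
\]
Give each label $(c,l)\in\{1,\dots,r-1\}\times\{1,\dots,N\}$ to $q$ columns. This uses at least half of the columns. Give the others the label $(1,0)$, and set $f_\theta=0$ there. A block consists of the entries of one row that share a label with $l\ge1$. Its mass is $\mu=q/d^2\le2/(rdN)$.

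Write $(c_j,l_j)$ for the label of column $j$. Every level set is the positivity set of a matrix with entries $2(l_j-l_0)+\eta_{i,c_j}$, where $\eta_{i,c}\in\{-1,1\}$. This matrix has rank at most $1+(r-1)=r$. Since $N^3\ge n/(8rd)$, we have $16n\mu\Delta^2\le0.64<\log2$. The blocks have total mass at least $1/2$, so Lemma~\ref{lem:slots} gives a lower bound of order $\Delta^p\asymp(rd/n)^{p/3}$.\qed

\section{Auxiliary lemmas}\label{sec:aux}

\begin{lem}[Complexity]\label{lem:vc}
In both the low-rank and the sparse model, the VC dimension of $\cA$ is $O(D)$.
\end{lem}

\begin{proof}
Warren's bound, in the form given in \cite{GJ}, states that $N\ge k$ real polynomials of degree at most two in $k$ variables have at most $(16eN/k)^k$ sign patterns. Write $B$ as a product of two factors with inner dimension $r$. For a fixed support, each value $\phi(X)$ is then such a polynomial in $k=r(s_1+s_2)+1$ variables. There are $\Sigma=\binom{d_1}{s_1}\binom{d_2}{s_2}$ supports. If $\cA$ shatters $N\ge k$ points, then
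\[
2^N\le2^8\,\Sigma^3(16eN/k)^{3k},
\]
so $N\lesssim k+\log\Sigma\lesssim D$. The low-rank model is the case $(s_1,s_2)=(d_1,d_2)$.
\end{proof}

The next lemma uses two classical results.
\begin{itemize}
\item \emph{Haussler's bound} \cite{Haussler}. A family of subsets of an $N$-point set, with VC dimension at most $V$ and pairwise Hamming distances greater than $\delta N$, has at most $e(V+1)(2e/\delta)^V$ members for $0<\delta\le1$.
\item \emph{Dudley's inequality} \cite[Theorem 8.1.6]{Versh}. Suppose a process has sub-Gaussian increments for a metric with diameter $\rho$ and covering numbers $\mathcal N(\cdot)$. With probability at least $1-2e^{-y}$, its oscillation is at most a constant times $\int_0^\rho\sqrt{\log\mathcal N(\delta)}\,d\delta+\rho\sqrt y$.
\end{itemize}

\begin{lem}[Local offset bounds]\label{lem:offset}
Let $(X_i,\xi_i)$ be i.i.d.\ with $\E(e^{s\xi}\mid X)\le e^{s^2/2}$ for all $s$. Fix a measurable set $R$, a measurable function $\kappa:\mathcal X\to[0,4]$, and $a\in(0,1]$. Then
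\begin{enumerate}
\item[(a)] $\sup_{A\in\cA}P_n[(\xi-a)\one_{A\cap R}]\preceq(t/a)\,L(a^2P(R)/t)$;
\item[(b)] $\sup_{A\in\cA}(P-3P_n)[\kappa\one_A]\preceq tL(1/t)$;
\item[(c)] $P_n(R)\preceq P(R)+t$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N=nP_n(R)$. The bound $\E e^N\le e^{2nP(R)}$ gives $N\preceq nP(R)+D$, which is (c).

For (a), condition on the predictors. Consider the index sets $U=\{i:X_i\in A\cap R\}$, which include $\emptyset$. The process $\sum_{i\in U}\xi_i$ has sub-Gaussian increments for the square root of the Hamming distance. By Haussler's bound and Lemma~\ref{lem:vc}, every subfamily has $\log\mathcal N(\delta)\lesssim DL(N/\delta^2)$. The sets with $|U|\le k$ have diameter at most $\sqrt{2k}$. Hence, for a universal $C_1\ge1$,
\[
\max_{|U|\le k}\sum_{i\in U}\xi_i\le C_1\sqrt{k\{DL(N/k)+y\}}\quad\text{with probability at least }1-2e^{-y}.
\]
For $x\ge0$, put $b=DL(a^2N/D)+x$. Apply the display with $k_j=4C_1^22^jb/a^2$ and $y_j=x+j$, for all $j\ge0$. Since $k_j\ge D/a^2$, the expression in braces is at most $b+j\le2^jb$. So with probability at least $1-4e^{-x}$, the $j$th maximum is at most $ak_j/2$ for every $j$.

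On this event, $\sum_{i\in U}(\xi_i-a)$ is negative if $k_j/2<|U|\le k_j$ for some $j\ge1$. It is at most $2C_1^2b/a$ if $|U|\le k_0$. Integrating this tail bound shows that the conditional $L_D$ norm of the supremum in (a) is $O((t/a)L(a^2N/D))$. By concavity,
\[
L(a^2N/D)\le L(a^2P(R)/t)+\frac N{nP(R)+D}.
\]
The last term is $\preceq1$ by (c), which proves (a).

For (b), first take $\kappa=\one_R$. Introduce an independent copy $(X_i')$ of the sample, and write $b_i=\one_{A\cap R}(X_i)$ and $b_i'=\one_{A\cap R}(X_i')$. By Jensen's inequality, it suffices to bound $\sup_An^{-1}\sum_i(b_i'-3b_i)$. Now $b_i'-3b_i=2(b_i'-b_i)-(b_i'+b_i)$. Exchanging $X_i$ and $X_i'$ according to independent random signs $\eta_i$ preserves the law of the process and turns this summand into
\[
2(\eta_i-\tfrac12)b_i'+2(-\eta_i-\tfrac12)b_i.
\]
Apply (a) to each of the two terms, with $a=1/2$. For general $\kappa$, integrate over $s$ in $\kappa=\int_0^4\one\{\kappa>s\}\,ds$.
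\end{proof}

\begin{lem}[Summation over shells]\label{lem:shell}
For $\pi\in[-1,1]$ and $v\in(0,1]$, we have $W\preceq\omega_v(\pi)$ and $tL(1/t)\lesssim\omega_v(\pi)$.
\end{lem}

\begin{proof}
Partition $\mathcal X$ into the shells $R^{(k)}=\{2^kv\le w<2^{k+1}v\}$, $k\ge0$. A nonempty shell has $2^kv\le3$, and Markov's inequality gives $P(R^{(k)})\le\exp(2^{(k+1)/2})G_v(\pi)$. Apply Lemma~\ref{lem:offset}(a) on each shell, with $\xi=\pm\sigma\eps$ and $a=2^kv/6$. Then
\[
W\preceq\sum_{k\ge0}\frac t{2^kv}\Big\{L\Big(\frac{v^2G_v(\pi)}t\Big)+k\log4+2^{(k+1)/2}\Big\}\lesssim\omega_v(\pi).
\]
For the second claim, $G_v(\pi)\ge e^{-\sqrt{2/v}}$ implies
\[
L(1/t)\le L(v^2G_v(\pi)/t)+2\log(1/v)+\sqrt{2/v}\lesssim v^{-1}L(v^2G_v(\pi)/t).\qedhere
\]
\end{proof}

\begin{lem}[Hidden slots]\label{lem:slots}
Let $Q_b$ be finitely many disjoint blocks in $\mathcal X$. Suppose $Q_b$ is the disjoint union of $M\ge1$ slots $Q_{b,1},\dots,Q_{b,M}$, each of mass $\mu_b$, and put $Q_{b,0}=\emptyset$. For $\theta_b\in\{0,\dots,M\}$, define
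\[
f_\theta=f_0+\sum_b\Delta_b\one_{Q_{b,\theta_b}},\qquad\text{where }16n\mu_b\Delta_b^2\le\log(M+1).
\]
Suppose that the noise is standard Gaussian, or that $Y\in\{-1,1\}$ and $|f_\theta|\le1/2$. If $\theta$ is uniformly distributed, then every estimator $\hat g$ satisfies
\[
\E\,P\big(Q_b\cap\{|\hat g-f_\theta|\ge\Delta_b/2\}\big)\ge\mu_b/20\quad\text{for every }b.
\]
In particular, $\max_\theta\E_\theta\|\hat g-f_\theta\|_p^p\ge\sum_b\mu_b(\Delta_b/2)^p/20$.
\end{lem}

\begin{proof}
Fix $b$ and condition on the other coordinates of $\theta$. Let $\ell_k$ be the $P$-mass in the statement, computed with $\theta_b=k$. Two different choices of $\theta_b$ give functions that differ by $\Delta_b$ on a set of mass at least $\mu_b$. So $\ell_k+\ell_{k'}\ge\mu_b$ for $k\ne k'$. If $\hat k$ minimizes $\ell_k$, then $\ell_{\theta_b}\ge\mu_b/2$ whenever $\hat k\ne\theta_b$.

For both response models, the Kullback--Leibler divergence between means $y$ and $y'$ is at most $2(y-y')^2$. The divergence between any two of the $M+1$ sample laws is thus at most $4n\mu_b\Delta_b^2\le\frac14\log(M+1)$. For $M\ge2$, Fano's inequality gives
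\[
\Pr(\hat k\ne\theta_b)\ge\frac34-\frac{\log2}{\log3}>\frac1{10}.
\]
For $M=1$, Pinsker's inequality gives $\Pr(\hat k\ne\theta_b)\ge\frac12\big(1-\sqrt{(\log2)/8}\big)>\frac1{10}$. In both cases, $\E\ell_{\theta_b}\ge\mu_b/20$.
\end{proof}

\end{document}
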